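# The Optimal Advantage of Fractional Gradients in Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A fractional derivative depends on a whole region, so the classical lower bounds for gradient methods need not apply to it. This paper determines how much that freedom is worth for convex functions on $\mathbb R^d$ whose gradient is Hölder continuous with exponent $p\in[0,1]$. We charge one unit for each real number that an algorithm receives, so $T$ gradients cost $dT$. In high dimension, the best error attainable from $T$ gradients has order $T^{-(1+3p)/2}$. First, we show that a Caputo gradient averaged over directions gives error $O(T^{-(1+p)})$ at the same cost, in every dimension. When $p<1$, every fractional order below one improves the classical exponent. Then, we prove that $T^{-(1+p)}$ is optimal in high dimension among all randomized algorithms that adaptively evaluate arbitrary linear functionals of the objective. This covers every linear notion of fractional derivative. In particular, Lipschitz convex minimization in high dimension takes $\Theta(d/\varepsilon)$ linear measurements, whereas gradients or function values must supply about $d/\varepsilon^2$ numbers.

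## 1 Introduction

Fractional gradient descent replaces the derivative in a descent method by a derivative of non-integer order, in the hope that a nonlocal derivative gives a better search direction. Aggarwal (2024) proved convergence of a Caputo method on the standard function classes, with worst-case rates no better than those of gradient descent. That paper suggested that Hölder smoothness is the natural setting for fractional derivatives. It asked for a guaranteed benefit on a general class of functions, and for lower bounds showing what fractional methods can achieve.

We answer both questions in terms of information. A *linear measurement* of $f$ is the value of one linear functional at $f$. Examples are a function value, a partial derivative, and one component of a fractional gradient. Table 1 compares methods that receive the same number of measurements.

| Measurements | Lipschitz ($p=0$) | Hölder exponent $p$ |
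|---|---|---|
| $T$ full gradients (classical) | $\Theta(T^{-1/2})$ | $\Theta(T^{-(1+3p)/2})$ |
| $dT$ function values (Zhang et al., 2026) | $\widetilde\Theta(T^{-1/2})$ | |
| $dT$ fractional derivatives (Theorem 4.1) | $O(T^{-1})$ | $O(T^{-(1+p)})$ |
| $dT$ arbitrary linear measurements (Theorem 6.3) | $\Omega(T^{-1})$ | $\Omega(T^{-(1+p)})$ |

*Table 1: Worst-case error in convex minimization when $d$ is large compared with $T$.*

Our operator is built from the Caputo derivative along a line. As in Shin et al. (2021), we divide by the Caputo derivative of the identity, which removes the gamma function.

**Definition 1.1 (Isotropic Caputo Gradient).** Let $f:\mathbb R^d\to\mathbb R$ be locally Lipschitz, $\alpha\in[0,1)$ and $r>0$. For a unit vector $\theta$, the normalized Caputo derivative with terminal $x-r\theta$ is
$$\delta^\alpha_{r,\theta}f(x)=\frac{1-\alpha}{r^{1-\alpha}}\int_{-r}^0|t|^{-\alpha}\,\frac{d}{dt}f(x+t\theta)\,dt .$$
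With $\theta$ uniform on the unit sphere, the isotropic Caputo gradient is
$$\nabla^\alpha_rf(x)=d\;\mathbb E_\theta\big[\delta^\alpha_{r,\theta}f(x)\,\theta\big].$$

If $\theta$ is instead uniform on the coordinate vectors, the same formula gives the coordinate-wise Caputo gradient used in earlier work.

Our contributions are the following.

1. We show that $\nabla_r^\alpha f$ is the gradient of an average of $f$, and we bound the root-mean-square curvature of this average independently of the dimension (Theorems 3.2 and 3.3).
2. We give an accelerated method that reads one component of $\nabla^\alpha_rf$ per step. Its exponent is $1+p$ for every $\alpha<p$. For $\alpha>p$ the exponent decreases continuously, reaching the classical value only in the limit $\alpha\to1$ (Theorem 4.1).
3. We derive a linear rate under a growth condition and a rate for non-convex functions (Corollary 4.2 and Theorem 5.1).
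4. We prove that no adaptive choice of exact linear measurements improves the exponent $1+p$ in high dimension (Theorem 6.3). This is the main technical part of the paper.

These results count measurements, not arithmetic operations. A component of $\nabla_r^\alpha f$ is a $d$-dimensional integral, which we assume is supplied exactly. Section 7 returns to this point.

## 2 Related Work

Wei et al. (2020) and Shin et al. (2021) move the terminal of the fractional derivative so that the iteration converges to a true minimizer. Aggarwal (2024) analyzes such a method on general function classes, and also identifies a speed-up on certain quadratics. Lee et al. (2026) and Shaw et al. (2026) prove linear convergence of further variants under strong convexity. Averaging fractional derivatives over directions goes back to fractional vector calculus (Meerschaert et al., 2006), and Nagaraj (2021) uses nonlocal gradients in optimization.

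For local oracles, the optimal rate under Hölder smoothness is $T^{-(1+3p)/2}$ (Nemirovski & Yudin, 1983; Nesterov, 2015; Guzmán & Nemirovski, 2015). Randomization does not change this in high dimension (Diakonikolas & Guzmán, 2020). For Lipschitz functions, Nesterov (2005) obtains $O(1/T)$ from an explicit saddle-point representation. Randomized smoothing (Duchi et al., 2012) needs no such representation, but gives $O(d^{1/4}/T)$ even with exact smoothed gradients.

Our upper bound combines smoothing with a second known idea: the cost of a random-direction method depends on average curvature rather than largest curvature. See Lee & Sidford (2013) and Yue et al. (2023), and Peng et al. (2026) for non-convex results under a pointwise trace bound. The iteration itself is a version of the accelerated random search of Nesterov & Spokoiny (2017).

The closest lower bounds concern exact function values. Kerger (2026) treats deterministic algorithms on Lipschitz functions. Zhang et al. (2026) show that randomized algorithms need $\Omega(d\varepsilon^{-2}/\log(1/\varepsilon))$ values when $d\ge\varepsilon^{-2}$. Dorn et al. (2026) prove $\Omega(d\min\{d,\varepsilon^{-1/2}\})$ in the smooth case, using the fact that a value of a quadratic is a linear measurement of its matrix. For $p<1$ our hard functions depend nonlinearly on a hidden matrix, so that reduction is unavailable.

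Gaussian matrices were used as hard instances by Simchowitz et al. (2018). We also borrow the device of adding Gaussian noise to the input so that exact measurements behave like noisy ones; see Kacham & Woodruff (2023). Lemma 6.1 was motivated by the bound of Haagerup & de la Harpe (1992) on the numerical radius of a nilpotent operator.

## 3 Relating the Fractional Gradient and Smoothing

Vector norms are Euclidean. This follows Nesterov (2015), whereas Aggarwal (2024) uses the $\ell_{1+p}$ norm. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

**Definition 3.1.** For $p\in[0,1]$, a locally Lipschitz function $f:\mathbb R^d\to\mathbb R$ is *$(L,p)$-Hölder smooth* if
$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^p$$
whenever both gradients exist. The class $\mathcal F_{d,p}(L,R)$ consists of the convex $(L,p)$-Hölder smooth functions that have a minimizer $x^*$ with $\|x^*\|\le R$. We write $f^*=\inf f$.

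Every $L/2$-Lipschitz function is $(L,0)$-Hölder smooth. Let $B_sf(x)$ denote the average of $f$ over the ball of radius $s$ centered at $x$.

**Theorem 3.2.** Let $\pi$ be the probability measure on $(0,r]$ with an atom of mass $1-\alpha$ at $r$ and density $\alpha(1-\alpha)r^{\alpha-1}s^{-\alpha}$. For locally Lipschitz $f$,
$$\nabla^\alpha_rf=\nabla f_r^\alpha,\qquad\text{where}\quad f^\alpha_r=\int B_sf\,\pi(ds).$$

*Proof.* Integrate by parts along each line and apply the divergence theorem. See Appendix A.1. ∎

For large $\alpha$, the measure $\pi$ puts substantial weight on very small balls. To control their curvature, we evaluate the operator at a slightly perturbed point.

**Theorem 3.3.** Let $f$ be $(L,p)$-Hölder smooth, $0<\rho\le r$ and $\xi\sim N(0,\rho^2I/d)$. Put
$$F(x)=\mathbb Ef_r^\alpha(x+\xi),\qquad \ell=L\int\max(s,\rho)^{p-1}\,\pi(ds).$$
Then $F$ is smooth, and the following hold at every $x$.

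1. $|F(x)-f(x)|\le2Lr^{1+p}$. If $f$ is convex, then $F$ is convex and $F\ge f$.
2. $\|\nabla^2F(x)\|_F\le\sqrt d\,\ell$.
3. The vector $g=\nabla^\alpha_rf(x+\xi)$ satisfies $\mathbb Eg=\nabla F(x)$ and $\mathbb E\|g-\nabla F(x)\|^2\le\rho^2\ell^2$.

Moreover, with $a=\max(\alpha-p,0)$ and $1/0=\infty$,
$$\ell\le Lr^{p-1}\Big(\frac r\rho\Big)^{a}\Big(1+\alpha\min\Big\{\log\frac r\rho,\frac1{|\alpha-p|}\Big\}\Big).\tag{1}$$

*Proof.* Write each Hessian as a correlation with a random direction and use Bessel's inequality. See Appendix A.2. ∎

Part 2 allows a single eigenvalue of the Hessian to be as large as $\sqrt d\,\ell$. Nevertheless, a step in a random direction behaves as it would on an $O(\ell)$-smooth function.

**Lemma 3.4.** Let $F\in C^2$ satisfy $\|\nabla^2F\|_F\le\sqrt d\,\ell$ everywhere, and let $u\sim N(0,I)$. For all $y,g\in\mathbb R^d$ and $\eta>0$,
$$\mathbb EF\big(y-\eta\langle g,u\rangle u\big)\le F(y)-\eta\langle\nabla F(y),g\rangle+2d\ell\eta^2\|g\|^2 .$$

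*Proof.* Separate the component of $u$ along $g$ and use the heat equation in the other directions. See Appendix A.3. ∎

## 4 Hölder Smooth and Convex Optimization

### 4.1 Fractional Gradient Descent Method

Start from $x_0=z_0=0$. At step $k\ge1$, draw independent vectors $u_k\sim N(0,I)$ and $\xi_k\sim N(0,\rho^2I/d)$, and set
$$
\begin{aligned}
y_k&=\tfrac{k-1}{k+1}x_{k-1}+\tfrac2{k+1}z_{k-1},&\qquad v_k&=\big\langle\nabla^\alpha_rf(y_k+\xi_k),u_k\big\rangle\,u_k,\\
x_k&=y_k-\eta v_k,& z_k&=z_{k-1}-\tfrac{\eta k}{4d}\,v_k .
\end{aligned}\tag{2}
$$
The objective enters only through the inner product in $v_k$. Each step therefore costs one linear measurement.

### 4.2 Convergence Results

**Theorem 4.1.** Let $f\in\mathcal F_{d,p}(L,R)$, let $\alpha\in[0,1)$, and let $T\ge1$ be an integer. Put
$$a=\max(\alpha-p,0),\qquad \gamma=\frac{4-3a}{4-2a},\qquad K=1+\alpha\min\Big\{\log T,\frac1{|\alpha-p|}\Big\}.$$
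Run method (2) with

- $r=RT^{-\gamma}$ and $\rho=RT^{-3/2}$,
- $\eta=1/(8d\ell)$, where $\ell$ is given by Theorem 3.3.

Then, after $dT$ measurements,
$$\mathbb Ef(x_{dT})-f^*\le\frac{35K\,LR^{1+p}}{T^{\gamma(1+p)}} .$$
In particular, if $\alpha\le p/2$, the right side is at most $70\,LR^{1+p}/T^{1+p}$.

*Proof.* Lemma 3.4 gives an accelerated rate for $F$. The two radii balance bias, curvature and variance. See Appendix B.1. ∎

The exponent $\gamma(1+p)$ is strictly decreasing in $a$, and equals $(1+3p)/2$ at $a=1-p$. Thus, for $p<1$, every order $\alpha<1$ beats the optimal rate of gradient methods. The transition occurs at $\alpha=p$, the order singled out by Aggarwal (2024), where the bound loses only a logarithm.

For Lipschitz functions, the half-derivative gives $O(T^{-5/6})$. The choices $\alpha=0$ and, for $T\ge3$, $\alpha=1/\log T$ both give $O(1/T)$.

**Corollary 4.2.** Let $f\in\mathcal F_{d,p}(L,R)$ satisfy $f(x)-f^*\ge\mu\,\mathrm{dist}(x,\arg\min f)^{1+p}$ for all $x$, with $\mu$ and $f^*$ known. Then $O\big(d\lceil (L/\mu)^{1/(1+p)}\rceil\log(2/\varepsilon)\big)$ measurements reduce the expected error to a fraction $\varepsilon\in(0,1)$ of its initial value.

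*Proof.* At the current point $x$, evaluate $f(x)$. Restart Theorem 4.1 from $x$ with $\alpha\le p/2$, $R^{1+p}=(f(x)-f^*)/\mu$ and $T=\lceil(140L/\mu)^{1/(1+p)}\rceil$. Each restart halves the expected error. ∎

## 5 Hölder Smooth and Non-Convex Optimization

The curvature bound does not use convexity. By Theorem 3.2, $\nabla_r^\alpha f(x)$ is an average of gradients taken within distance $r$ of $x$. If its norm is at most $\varepsilon$, then $x$ is an $(r,\varepsilon)$-Goldstein stationary point.

**Theorem 5.1.** Let $f$ be $(L,p)$-Hölder smooth and bounded below. Let $0\le\alpha\le p/2$ and $r>0$, and use

- $x_{k+1}=x_k-\eta\langle\nabla_r^\alpha f(x_k),u_k\rangle u_k$, with independent $u_k\sim N(0,I)$,
- $\eta=r^{1-p}/(8dL)$.

Then
$$\frac1{dT}\sum_{k<dT}\mathbb E\|\nabla^\alpha_rf(x_k)\|^2\le\frac{16L\,\big(f(x_0)-f^*+2Lr^{1+p}\big)}{r^{1-p}\,T}.$$

*Proof.* By (1), $\ell\le2Lr^{p-1}$ for every $\rho$. As $\rho\to0$, we have $F\to f_r^\alpha$ uniformly and $\nabla F\to\nabla_r^\alpha f$ pointwise. Lemma 3.4 therefore holds for $f_r^\alpha$ with $2Lr^{p-1}$ in place of $\ell$. Each step lowers $f_r^\alpha$ by at least $\frac\eta2\|\nabla_r^\alpha f(x_k)\|^2$ in conditional expectation. Sum over $k$ and use $f^*\le f^\alpha_r\le f+2Lr^{1+p}$. ∎

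For Lipschitz functions this gives $O(dr^{-1}\varepsilon^{-2})$ measurements. The method of Kornowski & Shamir (2024) uses $O(dr^{-1}\varepsilon^{-3})$ function values.

## 6 Bounding the Advantage of Fractional Gradient Descent

### 6.1 General Linear Measurements

Because there are many definitions of a fractional derivative, we prove a lower bound that assumes only linearity. An algorithm chooses a linear functional, receives its exact value at $f$, and repeats. Each choice, and the output $\hat x$, may depend measurably on a random seed and all earlier answers. Computation is free.

The hard instances are infinitely differentiable, and the functionals only need to be linear on these functions' span. The model thus includes all orders, terminals and kernels, as well as entries of higher derivatives and Fourier coefficients.

The construction starts from a random quadratic. Let $H$ be the space of symmetric $d\times d$ matrices with the Frobenius inner product. Put $\nu=2/d$ and let $W\sim N(0,\nu I)$ on $H$; this is the Gaussian orthogonal ensemble. Below, $T$ is fixed and $d\to\infty$. An event has *overwhelming probability* if its complement has probability $O(d^{-n})$ for every $n$. All asymptotic bounds are uniform over algorithms.

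The first lemma says that a vector on which a certain quadratic is small must be short, if it was computed from few measurements.

**Lemma 6.1.** Fix $\beta>0$. Suppose a randomized algorithm makes $dT$ linear measurements of $W$ and returns $x$ with $\|x\|\le3$. With overwhelming probability,
$$\|x\|^2\le126\,T\beta^2+(126\,T)^2\Big(x^\top(2I-W)x-2\beta e_1^\top x+\beta^2\Big)+o(1).$$

*Proof.* The observed part of $W$ is close to $V+V^\top$, where $V$ is a strictly block-triangular contraction with $\|V\|_F^2\le3T$. See Appendix C.2. ∎

To reach the exponent $1+p$, we raise a quadratic to the power $(1+p)/2$. Measurements of the resulting function are nonlinear in $W$ and could reveal much more. The second lemma shows that a small random perturbation removes this extra power.

Let $\mathcal A=\bigoplus_{j=0}^D\mathrm{Sym}^j(H)$ be the space of symmetric tensors of degree at most $D$, with its Euclidean norm. Multiply its elements by taking the symmetrized tensor product and discarding degrees above $D$. For a subspace $E\subseteq H$ with orthonormal basis $(h_i)$, let $W_E$ be the projection of $W$ onto $E$, and put
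$$I_E=\sum_ih_i\otimes h_i,\qquad \Phi_E(W)=\exp\Big(W_E-\frac\nu2I_E\Big)\in\mathcal A,\qquad\Phi=\Phi_H .$$
The exponential is a finite sum. The coordinates of $\Phi(W)$ are multiples of the Hermite polynomials of $W$ of degree at most $D$.

**Lemma 6.2.** Fix integers $T,D\ge1$ and $\sigma>0$. Let
$$Y=\Phi(W)+\sigma\sqrt\nu\,G,$$
where $G$ is an independent standard Gaussian vector in $\mathcal A$. There is a constant $C=C(T,D,\sigma)$ such that the following holds for large $d$. For every deterministic algorithm that computes $\hat x$ from $dT$ linear measurements of $Y$, some randomized algorithm computes $\tilde x$ from $dT$ linear measurements of $W$ and satisfies, for every Borel set $\mathcal E$,
$$\Pr\big[(W,\hat x)\in\mathcal E\big]\le d^{\,C}\,\Pr\big[(W,\tilde x)\in\mathcal E\big]^{1/2}+C/d .$$

*Proof.* Linearize $\Phi$ on blocks of measurements. The block lengths grow just fast enough to offset the likelihood ratio accumulated so far. See Appendix C.3. ∎

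### 6.2 Lower Bound

**Theorem 6.3.** There is an absolute constant $c>0$ with the following property. Let $p\in[0,1]$, let $T\ge1$ be an integer, and let $d\ge d_0(p,T)$. For all $L,R>0$ and every randomized algorithm making at most $dT$ linear measurements, some infinitely differentiable $f\in\mathcal F_{d,p}(L,R)$ satisfies
$$\Pr\Big[f(\hat x)-f^*\ge\frac{c\,LR^{1+p}}{T^{1+p}}\Big]\ge\frac9{10}.$$

*Proof.* We build an objective that is affine in $Y$ and close to a power of a random quadratic. Its approximate minimizers violate the inequality in Lemma 6.1, so Lemma 6.2 shows that they cannot be found. See Appendix C.4. ∎

Theorems 4.1 and 6.3 together determine the complexity of the problem.

**Corollary 6.4.** Suppose $\varepsilon/(LR^{1+p})$ is below a small absolute constant, and $d$ is sufficiently large in terms of this ratio and $p$. The number of linear measurements necessary and sufficient for expected error $\varepsilon$ on $\mathcal F_{d,p}(L,R)$ is
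$$\Theta\Big(d\,R\,(L/\varepsilon)^{1/(1+p)}\Big),$$
with absolute constants. Method (2) attains this bound with any $\alpha\le p/2$.

## 7 Future Directions

The first question concerns the cost of the oracle. For $p=0$, the gain cannot be reproduced by quadrature with a bounded number of function values per derivative. Indeed, the hard functions of Zhang et al. (2026) are $2$-Lipschitz maxima of linear forms. Adding $2\max(\|x\|-1,0)$ places them in $\mathcal F_{d,0}(8,1)$ and preserves their lower bound. It would be useful to identify objectives whose isotropic Caputo gradient can be evaluated directly and cheaply.

A second question is how much nonlocality is needed. For $0<p<1$, we have separated fractional measurements from full gradients, but not from all scalar local measurements. Theorem 6.3 applies to the coordinate-wise Caputo operator, and we do not know whether that operator attains the bound. Method (2) also uses $dT$ sequential rounds, and the optimal trade-off between rounds and measurements is not determined here.

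Finally, our threshold $d_0(p,T)$ is very large. The upper bound holds in every dimension, but its optimality when $d$ is polynomial in $T$ remains open. We have not proved a lower bound matching Theorem 5.1.

## A Missing Proofs in Section 3

### A.1 Proof of Theorem 3.2

The function $w(s)=f(x)-f(x-s\theta)$ is Lipschitz on $[0,r]$ and vanishes at $0$. Integration by parts gives
$$\delta^\alpha_{r,\theta}f(x)=\frac{1-\alpha}{r^{1-\alpha}}\int_0^rs^{-\alpha}w'(s)\,ds=\int\frac{w(s)}s\,\pi(ds).$$
By the symmetry of $\theta$ and the divergence theorem,
$$\frac ds\,\mathbb E_\theta[w(s)\theta]=\frac ds\,\mathbb E_\theta[f(x+s\theta)\theta]=\nabla B_sf(x).\tag{3}$$
Now integrate against $\pi$. A local Lipschitz constant of $f$ bounds both $w(s)/s$ and $\nabla B_sf$, which justifies the exchanges of integration and differentiation. ∎

### A.2 Proof of Theorem 3.3

Averaging translates of $f$ preserves convexity and Hölder smoothness. We may therefore assume that $f$ is smooth. For general $f$, mollify and pass to the limit using (3) and dominated convergence, since all the gradients involved have a common bound of linear growth.

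*Part 1.* We have $F(x)=\mathbb Ef(x+h)$ for a centered random vector $h$ with $\mathbb E\|h\|^2\le r^2+\rho^2\le2r^2$. Hence $|F(x)-f(x)|\le L\,\mathbb E\|h\|^{1+p}\le2Lr^{1+p}$. For convex $f$, Jensen's inequality gives $F\ge f$.

*Part 2.* If $\mathbb Ezz^\top=\tau^2I$, Bessel's inequality gives $\|\mathbb Evz^\top\|_F^2\le\tau^2\mathbb E\|v\|^2$ for every random vector $v$. Let $\varphi$ be smooth and $(L,p)$-Hölder smooth. By (3) and Gaussian integration by parts,
$$
\begin{aligned}
\nabla^2B_s\varphi(x)&=\frac ds\,\mathbb E\big[(\nabla\varphi(x+s\theta)-\nabla\varphi(x))\theta^\top\big],\\
\nabla^2\,\mathbb E\varphi(x+\xi)&=\frac d{\rho^2}\,\mathbb E\big[(\nabla\varphi(x+\xi)-\nabla\varphi(x))\xi^\top\big].
\end{aligned}
$$
Their Frobenius norms are therefore at most $\sqrt d\,Ls^{p-1}$ and $\sqrt d\,L\rho^{p-1}$. The two averaging operations commute, so the Hessian of $\mathbb EB_sf(x+\xi)$ obeys both bounds. Integrate the smaller one against $\pi$.

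*Part 3.* The formula for the mean follows from Theorem 3.2. By Hölder smoothness, the total variance of $\nabla B_sf(x+\xi)$ is at most $L^2\rho^{2p}$. By the Gaussian Poincaré inequality, it is also at most
$$\frac{\rho^2}d\sup\|\nabla^2B_sf\|_F^2\le\rho^2L^2s^{2p-2}.$$
Its square root is thus at most $\rho L\max(s,\rho)^{p-1}$. Minkowski's inequality gives the claim.

*Inequality (1).* With $t=\rho/r$, direct integration gives
$$\frac{\ell}{Lr^{p-1}}=(1-\alpha)+\alpha t^{p-\alpha}+\alpha(1-\alpha)\int_t^1s^{p-\alpha-1}ds .$$
The first two terms sum to at most $t^{-a}$. The integral is at most $t^{-a}\min\{\log(1/t),1/|\alpha-p|\}$. ∎

### A.3 Proof of Lemma 3.4

Assume $g\ne0$. Write $u=\zeta g/\|g\|+u'$, where $\zeta\sim N(0,1)$ and $u'$ is an independent standard Gaussian vector in $g^\perp$. Then
$$\langle g,u\rangle u=\zeta^2g+\zeta\|g\|u'.$$
The Laplacian of $F$ along $g^\perp$ is at most $\sqrt d\,\|\nabla^2F\|_F\le d\ell$. The heat equation in $g^\perp$ therefore gives $\mathbb EF(w+tu')\le F(w)+d\ell t^2/2$ for all $w$ and $t$. Apply this conditionally on $\zeta$, and then use Taylor's theorem along $g$:
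$$\mathbb E_{u'}F\big(y-\eta\langle g,u\rangle u\big)\le F(y)-\eta\zeta^2\langle\nabla F(y),g\rangle+\frac{\ell\eta^2\|g\|^2}2\big(\sqrt d\,\zeta^4+d\zeta^2\big).$$
Take the expectation over $\zeta$ and use $3\sqrt d+d\le4d$. ∎

## B Missing Proofs in Section 4

### B.1 Proof of Theorem 4.1

Let $F$ be as in Theorem 3.3. Put
$$\lambda_k=\frac{\eta k}{4d},\qquad\Lambda_k=\sum_{i\le k}\lambda_i=\frac{\eta k(k+1)}{8d},\qquad \mathcal V_k=\Lambda_k\big(F(x_k)-F(x^*)\big)+\tfrac12\|z_k-x^*\|^2 .$$
Then $\Lambda_ky_k=\Lambda_{k-1}x_{k-1}+\lambda_kz_{k-1}$ and $\frac{d+2}2\lambda_k^2\le\frac34\eta\Lambda_k$.

Condition on the first $k-1$ steps, and write $g=\nabla^\alpha_rf(y_k+\xi_k)$ and $\bar g=\nabla F(y_k)$. We have $\mathbb Ev_k=\bar g$ and $\mathbb E\|v_k\|^2=(d+2)\mathbb E\|g\|^2$. Lemma 3.4 and the update for $z_k$ give
$$
\begin{aligned}
\mathbb EF(x_k)&\le F(y_k)-\eta\|\bar g\|^2+\tfrac\eta4\mathbb E\|g\|^2,\\
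\tfrac12\mathbb E\|z_k-x^*\|^2&\le\tfrac12\|z_{k-1}-x^*\|^2-\lambda_k\langle\bar g,z_{k-1}-x^*\rangle+\tfrac34\eta\Lambda_k\mathbb E\|g\|^2 .
\end{aligned}
$$
Convexity of $F$, applied at $y_k$ against $x_{k-1}$ and $x^*$, gives
$$\Lambda_k\big(F(y_k)-F(x^*)\big)\le\Lambda_{k-1}\big(F(x_{k-1})-F(x^*)\big)+\lambda_k\langle\bar g,z_{k-1}-x^*\rangle .$$
Combining these three inequalities,
$$\mathbb E\mathcal V_k\le\mathcal V_{k-1}+\eta\Lambda_k\big(\mathbb E\|g\|^2-\|\bar g\|^2\big)\le\mathcal V_{k-1}+\eta\Lambda_k\rho^2\ell^2 .$$
Sum over $k\le N=dT$ and divide by $\Lambda_N$:
$$\mathbb EF(x_N)-F(x^*)\le\frac{R^2}{2\Lambda_N}+N\eta\rho^2\ell^2\le\frac{32\ell R^2}{T^2}+\frac{T\rho^2\ell}8\le\frac{33\ell R^2}{T^2}.$$

Since $1/2<\gamma\le1$, the ratio $r/\rho=T^{3/2-\gamma}$ lies in $[1,T]$. By (1),
$$\frac{\ell R^2}{T^2}\le KLr^{1+p}\,T^{2\gamma-2+a(3/2-\gamma)}=KLr^{1+p},$$
where the exponent vanishes by the definition of $\gamma$. Part 1 of Theorem 3.3 now gives $\mathbb Ef(x_N)-f^*\le(33K+2)Lr^{1+p}$. If $\alpha\le p/2$, then $\gamma=1$ and $K\le2$. ∎

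## C Missing Proofs in Section 6

### C.1 Standard Facts

Throughout this appendix, $N=dT$. We use four standard facts.

**(F1) Adaptive Gaussian measurements.** Let $X\sim N(0,\tau I)$ in a Euclidean space. Let $M_1,M_2,\dots$ be orthonormal, with each $M_i$ determined by an independent seed and the earlier answers $\langle M_j,X\rangle$. Then the answers are independent $N(0,\tau)$ variables, independent of the seed. Given the seed and the first $i$ answers, the component of $X$ orthogonal to $M_1,\dots,M_i$ is $N(0,\tau I)$ on that complement. This follows by induction from rotational invariance.

By Gram–Schmidt, we may assume that any algorithm uses exactly $N$ orthonormal directions. A redundant or unused measurement is replaced by a new direction.

**(F2) Hypercontractivity** (Janson, 1997, Theorem 5.10). If $X$ lies in the $j$th Gaussian chaos and $q\ge2$, then $\|X\|_{L^q}\le(q-1)^{j/2}\|X\|_{L^2}$.

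**(F3) Martingale moments** (Burkholder, 1988, with Minkowski's inequality). For martingale differences $X_i$ in a Hilbert space and $q\ge2$,
$$\Big\|\sum_iX_i\Big\|_{L^q}\le(q-1)\Big(\sum_i\|X_i\|_{L^q}^2\Big)^{1/2}.$$

**(F4) The semicircle law** (Anderson et al., 2010, Theorems 2.1.1 and 2.1.22, with orthogonal invariance). For fixed $m\in(0,1)$ and $z=m+1/m$, the following limits hold in probability:
$$\|W\|\to2,\qquad e_1^\top(zI-W)^{-1}e_1\to m,\qquad e_1^\top(zI-W)^{-2}e_1\to\frac{m^2}{1-m^2}.$$

### C.2 Proof of Lemma 6.1

Let $M_1,\dots,M_N\in H$ be the orthonormal measurement directions, and let $w_i=\langle M_i,W\rangle$. Split the measurements into $J=\lceil d^{1/10}\rceil$ consecutive blocks $\mathcal I_j$ of length at most $\lceil N/J\rceil$. Put
$$\Delta_j=\sum_{i\in \mathcal I_j}w_iM_i,\qquad\overline W=\sum_{j=1}^J\Delta_j .$$
Let $P_0=e_1e_1^\top$. Let $P_j$ be the orthogonal projection onto the span of the range of $P_{j-1}$ and the $J^2$ eigenvectors of $\Delta_j$ with the largest absolute eigenvalues. Then $P_j$ is known at the end of block $j$ and has rank at most $1+J^3$. Write $\Pi_j=P_j-P_{j-1}$.

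**Step 1: three estimates.** We claim that, with overwhelming probability, for all $j$,
$$\|\Delta_j\|_F^2\le\frac{3T}J,\qquad\|P_{j-1}\Delta_jP_{j-1}\|\le\frac{(1+J^3)\log d}{\sqrt d},\qquad\Big\|\sum_{i=1}^J\Delta_i^2\Big\|\le1+o(1).\tag{4}$$

The first estimate is a chi-square tail bound.

For the second, fix an orthonormal basis of the range of $P_{j-1}$ before block $j$ begins. For two basis vectors $u,u'$, the coefficients $u^\top M_iu'$ with $i\in\mathcal I_j$ are predictable. Their squares sum to at most one, by Bessel's inequality. Hence $\mathbb E\exp(t\,u^\top\Delta_ju')\le e^{\nu t^2/2}$ for all $t$. It follows that $|u^\top\Delta_ju'|\le d^{-1/2}\log d$ with overwhelming probability. A union bound over the entries gives the estimate.

For the third, let $\Delta_{<i}$ be the sum of the terms preceding $w_iM_i$ in its block. Then
$$\sum_j\Delta_j^2-\nu\sum_iM_i^2=\sum_i\Big[w_i(M_i\Delta_{<i}+\Delta_{<i}M_i)+(w_i^2-\nu)M_i^2\Big].$$
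The summands are martingale differences. For each fixed $q$, their Frobenius norms are $O((dJ)^{-1/2})$ in $L^q$. By (F3), the Frobenius norm of the sum is $O(J^{-1/2})$ in $L^q$. It is therefore at most $J^{-1/4}$ with overwhelming probability.

Finally, the squares of any orthonormal basis of $H$ sum to $\frac{d+1}2I$. Indeed, this sum does not depend on the basis and can be computed in the standard one. Thus $\nu\sum_iM_i^2\preceq(1+1/d)I$, which proves (4).

**Step 2: triangular form.** Assume (4). The choice of eigenvectors gives
$$\|\Delta_j(I-P_j)\|\le\|\Delta_j\|_F/J=O(J^{-3/2}).$$
Consequently,
$$\sum_j\|\Delta_j(I-P_j)\|=o(1),\qquad\sum_j\|P_{j-1}\Delta_jP_{j-1}\|=o(1),\qquad\Big\|\sum_j\Pi_j\Delta_j\Pi_j\Big\|\le\max_j\|\Delta_j\|=o(1).$$
Put $V_0=\sum_j\Pi_j\Delta_jP_{j-1}$. These three bounds show that
$$\|\overline W-V_0-V_0^\top\|=o(1),\qquad\Big\|V_0-\sum_j\Pi_j\Delta_j\Big\|=o(1).$$
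The projections $\Pi_j$ have orthogonal ranges. Hence
$$\|V_0\|_F^2\le\sum_j\|\Delta_j\|_F^2\le3T,\qquad \Big\|\sum_j\Pi_j\Delta_j\Big\|^2\le\Big\|\sum_j\Delta_j^2\Big\|\le1+o(1).$$
Set $V=V_0/\max(1,\|V_0\|)$, $P_{-1}=0$ and $P_{J+1}=I$. We obtain
$$\|V\|\le1,\quad\|V\|_F^2\le3T,\quad\|\overline W-V-V^\top\|=o(1),\quad P_jV=P_jVP_{j-1}\ \ (0\le j\le J+1).\tag{5}$$
In particular, $e_1^\top V=0$.

**Step 3: a deterministic inequality.** Since $V$ is a contraction, $[y]^2=\|y\|^2-\|Vy\|^2$ defines a seminorm. Put
$$v=x-Vx-\beta e_1,\qquad\tau=\beta^2+2\|x\|\|v\|,\qquad t_j=\|P_jx\|^2.$$
By (5), $P_j(x-v)=P_jVP_{j-1}x+\beta e_1$, and the two summands are orthogonal. Therefore $t_j-2\|x\|\|v\|\le\|VP_{j-1}x\|^2+\beta^2$. Equivalently,
$$(t_j-t_{j-1})+[P_{j-1}x]^2\le\tau\qquad(0\le j\le J+1).\tag{6}$$
Both terms on the left are nonnegative.

Starting from $j_0=-1$, let $j_l$ be the first index at most $J$ with $t_{j_l}\ge t_{j_{l-1}}+8\tau$. Suppose this produces $j_1,\dots,j_n$. Each increment of $t_j$ is at most $\tau$, so
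$$\|x\|^2=t_{J+1}\le9(n+1)\tau.$$
The vectors $y_l=(P_{j_l}-P_{j_{l-1}})x$ are orthogonal. They satisfy $\|y_l\|^2\ge8\tau$ and, by (6), $[y_l]^2\le4\tau$. Thus $\|Vy_l\|^2\ge\|y_l\|^2/2$, which forces $n\le2\|V\|_F^2\le6T$. We conclude that $\|x\|^2\le63T\tau$. The arithmetic-geometric mean inequality turns this into
$$\|x\|^2\le126\,T\beta^2+(126\,T)^2\|v\|^2 .\tag{7}$$

**Step 4: conclusion.** Expanding the square and using $e_1^\top V=0$,
$$\|v\|^2+[x]^2=x^\top(2I-V-V^\top)x-2\beta e_1^\top x+\beta^2 .$$
By (F1), $x^\top(W-\overline W)x$ is conditionally a centered Gaussian variable with variance at most $81\nu$. It is therefore $o(1)$ with overwhelming probability. Together with (5), this lets us replace $V+V^\top$ by $W$ at a cost of $o(1)$. Substitute the resulting bound on $\|v\|^2$ into (7). ∎

### C.3 Proof of Lemma 6.2

Write $X^{(j)}$ for the degree-$j$ part of $X\in\mathcal A$. Symmetrization is an orthogonal projection, so $\|XX'\|\le(D+1)\|X\|\|X'\|$. The algebra is commutative, so $\Phi_{E\oplus E'}=\Phi_E\Phi_{E'}$ for orthogonal subspaces $E,E'$.

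Expand $\Phi_E(W)$ in the monomials $h^{\mathbf m}$ of an orthonormal basis of a fixed subspace $E$. These monomials are orthogonal and have norm at most one. Their coefficients are orthogonal Hermite polynomials with second moments $\nu^{|\mathbf m|}/\mathbf m!$. By (F2),
$$\big\|\langle u,\Phi_E^{(j)}(W)\rangle\big\|_{L^q}\le(q\nu)^{j/2}\|u\|\qquad(u\in\mathcal A,\ q\ge2).\tag{8}$$

Let $u_1,\dots,u_N\in\mathcal A$ be the orthonormal directions chosen by the algorithm, and let $y_1,\dots,y_N$ be the answers. Apply (F1) to $G$, conditionally on $W$. Given $(W,y_{<i})$,
$$y_i\sim N\big(\langle u_i,\Phi(W)\rangle,\ \sigma^2\nu\big).$$
Denote the resulting law of $(W,y)$ by $\mathbb P$.

**Step 1: the simulation.** Let $\lambda>0$ be a constant, chosen in Step 3. Define
$$n_0=0,\qquad K_b=\big\lceil e^{\lambda n_{b-1}/d}\log d\big\rceil,\qquad n_b=\min(n_{b-1}+K_b,N),$$
stopping when $n_b=N$. Block $b$ is $\mathcal I_b=\{n_{b-1}+1,\dots,n_b\}$. For large $d$,
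$$\log d\le K_b\le2e^{\lambda T}\log d.$$

The simulator measures $W$ in one new orthonormal direction per step. Let $E_b$ be the span of the directions measured by the end of block $b$, with $E_0=\{0\}$. During block $b$, it uses the approximation
$$\Psi_b=\Phi_{E_{b-1}}(W)\,\big(1+W_{E_{b-1}^\perp}\big).$$
The first factor is already known. Hence $\langle u_i,\Psi_b\rangle$ is an affine function of $W$ with known coefficients, and one linear measurement determines it. The simulator adds fresh $N(0,\sigma^2\nu)$ noise and passes the result to the algorithm as $y_i$. At the end, it returns the algorithm's output. Denote this law of $(W,y)$ by $\mathbb Q$.

For $i\in\mathcal I_b$, put
$$\zeta_i=\langle u_i,\Phi(W)-\Psi_b\rangle.$$
This is a deterministic function of $(W,y_{<i})$, so it is defined under both laws. It is the difference between their conditional means for $y_i$.

**Step 2: the error within one block.** We claim that there is $C_1=C_1(T,D)$, independent of $\lambda$, such that for large $d$ the event
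$$\mathcal B_b=\Big\{\sum_{i\in\mathcal I_b}\zeta_i^2>(C_1K_b\nu)^2\Big\}\quad\text{satisfies}\quad\mathbb Q(\mathcal B_b)\le(D+2)e^{-5K_b}.\tag{9}$$

In this step, constants depend only on $T$ and $D$. Put $s=K_b\nu$, and take $d$ large enough that $s\le1$ and $\nu\sqrt N\le1$. Let $E'=E_b\cap E_{b-1}^\perp$, and write
$$X=\Phi_{E_{b-1}}(W),\qquad X'=\Phi_{E'}(W),\qquad Z=\Phi_{E_b^\perp}(W).$$
Then $\Phi(W)=XX'Z$ and $\Psi_b=X(1+W_{E'}+Z^{(1)})$. Subtracting,
$$\Phi(W)-\Psi_b=X(X'-1-W_{E'})+X(X'-1)Z^{(1)}+\sum_{j=2}^DXX'Z^{(j)}.\tag{10}$$

Use (F1) and the tail bound $\Pr[\chi_n^2>22n]\le e^{-5n}$. Outside an event of $\mathbb Q$-probability $2e^{-5K_b}$,
$$\|W_{E_{b-1}}\|^2\le44T,\qquad\|W_{E'}\|^2\le22s,$$
where the norms are those of $\mathcal A$. Also $\nu\|I_{E_{b-1}}\|\le\nu\sqrt N\le1$ and $\nu\|I_{E'}\|\le\nu\sqrt{K_b}\le s$. Expanding the finite exponential series gives
$$\|X\|+\|X'\|\le C,\qquad\|X'-1\|\le C\sqrt s,\qquad\|X'-1-W_{E'}\|\le Cs.\tag{11}$$

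Now condition on the simulator's seed and its measurements through block $b$. This fixes $X$, $X'$, $E_b$ and $U=\mathrm{span}\{u_i:i\in\mathcal I_b\}$. By (F1), the component $W_{E_b^\perp}$ remains $N(0,\nu I)$.

For fixed $X''\in\mathcal A$ and a unit vector $u\in U$, apply (8) with $q=7K_b$ to the image of $u$ under the adjoint of multiplication by $X''$. Markov's inequality gives
$$|\langle u,X''Z^{(j)}\rangle|\le C\|X''\|s^{j/2}$$
except with probability $e^{-7K_b}$. The unit sphere of $U$ has a $\frac12$-net with at most $5^{K_b}\le e^{2K_b}$ points. Writing $P_U$ for the projection onto $U$, we get
$$\|P_U(X''Z^{(j)})\|\le 2C\|X''\|s^{j/2}$$
except with probability $e^{-5K_b}$.

Apply this with $X''=X(X'-1)$ for $j=1$, and with $X''=XX'$ for $2\le j\le D$. By (11), the projection onto $U$ of every term in (10) is $O(s)$. Since $\sum_{i\in\mathcal I_b}\zeta_i^2=\|P_U(\Phi(W)-\Psi_b)\|^2$, this proves (9).

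**Step 3: change of measure.** For $i\in\mathcal I_b$, let $\zeta_i'=\zeta_i$ if
$$\sum_{i'\in\mathcal I_b,\ i'\le i}\zeta_{i'}^2\le(C_1K_b\nu)^2,$$
and let $\zeta_i'=0$ otherwise. This is still a function of $(W,y_{<i})$. Let $\mathbb P'$ be the law obtained from $\mathbb Q$ by shifting the conditional mean of each $y_i$ by $\zeta_i'$.

The choice of block lengths gives, for large $d$,
$$\sum_{b'\le b}K_{b'}^2\le K_b^2+2\log d\sum_{i=0}^{n_{b-1}-1}e^{\lambda i/d}\le K_b^2+\frac{2d}\lambda K_b\le\frac{3d}\lambda K_b .$$
Choose $\lambda=6C_1^2/\sigma^2$ and put $\vartheta_i=\zeta_i'/(\sigma\sqrt\nu)$. Then, on every path,
$$\sum_{i\le n_b}\vartheta_i^2\le\frac{C_1^2\nu}{\sigma^2}\cdot\frac{3d}\lambda K_b=K_b .$$

Let $g_i$ be the standardized noise under $\mathbb Q$. On the variables $(W,y_{\le n_b})$, the likelihood ratio of $\mathbb P'$ to $\mathbb Q$ is
$$\exp\sum_{i\le n_b}\big(\vartheta_ig_i-\vartheta_i^2/2\big).$$
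Its square is at most $e^{K_b}\exp\sum_{i\le n_b}(2\vartheta_ig_i-2\vartheta_i^2)$, and the last exponential has $\mathbb Q$-mean one. By Cauchy–Schwarz, every event $\mathcal D$ determined by these variables satisfies
$$\mathbb P'(\mathcal D)\le e^{K_b/2}\,\mathbb Q(\mathcal D)^{1/2}.\tag{12}$$

Combining (9) and (12) gives $\mathbb P'(\mathcal B_b)\le\sqrt{D+2}\,d^{-2}$. There are at most $dT$ blocks, so $\mathcal B=\bigcup_b\mathcal B_b$ has $\mathbb P'(\mathcal B)=O(1/d)$.

Outside $\mathcal B$ we have $\zeta'=\zeta$, so the densities of $\mathbb P$ and $\mathbb P'$ agree there. In particular, $\mathbb P(\mathcal B)=\mathbb P'(\mathcal B)$. Applying (12) to the last block, every event $\mathcal D$ satisfies
$$\mathbb P(\mathcal D)\le\mathbb P'(\mathcal D)+O(1/d)\le d^{\,e^{\lambda T}}\,\mathbb Q(\mathcal D)^{1/2}+O(1/d).$$
The output is the same function of $y$ under both laws, which completes the proof. ∎

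### C.4 Proof of Theorem 6.3

Rescaling the argument and the values of $f$ preserves linearity of measurements. It is therefore enough to treat $R=3$ and one absolute value $L=L_0$.

Let $\mathbb B_t$ be the closed ball of radius $t$ about the origin. The $C^2$ norm of a function means the largest of the suprema of its absolute value, its gradient norm and its Hessian operator norm.

**Step 1: the quadratic.** Put
$$S=10^4T,\qquad m=1-\frac1S,\qquad z=m+\frac1m,\qquad\beta=S^{-1/2},\qquad\epsilon=S^{-(1+p)},$$
and define
$$A=zI-W,\qquad Q(x)=x^\top Ax-2\beta e_1^\top x+\beta^2 .$$
When $A\succ0$, the minimizer of $Q$ is $x^\circ=\beta A^{-1}e_1$, and $Q(x^\circ)=\beta^2(1-e_1^\top A^{-1}e_1)$. We have $z-2=S^{-2}/m>S^{-2}$ and $\beta^2m^2/(1-m^2)<1$. By (F4), with probability $1-o(1)$,
$$S^{-2}I\preceq A\preceq5I,\qquad\|x^\circ\|\le1,\qquad0.9\,S^{-2}\le Q(x^\circ)\le1.1\,S^{-2}.\tag{13}$$

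Apply (F4) again with $m'=1-4/S$ and $z'=m'+1/m'$. The minimum of $Q(x)+(z'-z)\|x\|^2$ tends to $4S^{-2}$, and $z'-z\le32S^{-2}$. So, with probability $1-o(1)$,
$$Q(x)+32S^{-2}\|x\|^2\ge3.9\,S^{-2}\qquad\text{for all }x.\tag{14}$$

On the event (13), let $f_0=Q^{(1+p)/2}$. Then $f_0(x)=\|\mathcal Tx\|^{1+p}$ for the affine map
$$\mathcal Tx=\big(A^{1/2}(x-x^\circ),\,Q(x^\circ)^{1/2}\big),$$
which is $\sqrt5$-Lipschitz. The function $\|\cdot\|^{1+p}$ is convex and $(8,p)$-Hölder smooth. Hence $f_0$ is convex and $(40,p)$-Hölder smooth.

On $\mathbb B_5$ we have $0.9\,S^{-2}\le Q\le136$. The $C^2$ norm of $Q$ and the $C^1$ norm of $f_0$ on this ball are bounded by absolute constants.

**Step 2: a noisy polynomial approximation.** Choose a polynomial $\psi$ that approximates $t^{(1+p)/2}$ in $C^2[0.9\,S^{-2},136]$ so closely that (13) implies
$$\|\psi\circ Q-f_0\|_{C^2(\mathbb B_5)}\le\epsilon/200.$$
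Both $\psi$ and its degree $D\ge1$ depend only on $p$ and $T$.

The number $\langle\Phi^{(j)}(W),(xx^\top)^{\otimes j}\rangle$ is the coefficient of $t^j$ in
$$\exp\big(t\,x^\top Wx-t^2\nu\|x\|^4/2\big).$$
Multiplying this series by $\exp(t^2\nu\|x\|^4/2)$ expresses each power of $x^\top Wx$ through these coefficients. Therefore $\psi\circ Q=\mathcal L\Phi(W)$ for a linear map of the form
$$(\mathcal LX)(x)=\sum_{j=0}^Dc_j(x)\,\big\langle X^{(j)},(xx^\top)^{\otimes j}\big\rangle .$$
Each $c_j$ is a polynomial in $\|x\|^2$, $e_1^\top x$ and $\nu$, with coefficients depending only on $p$ and $T$.

The random polynomial $\langle G^{(j)},(xx^\top)^{\otimes j}\rangle$ has the same law as $\langle\widetilde G,x^{\otimes2j}\rangle$, where $\widetilde G$ has independent standard Gaussian entries. For $j\ge1$, take a $1/(4j)$-net of the unit sphere in each of the $2j$ arguments. A union bound shows that the multilinear norm of $\widetilde G$ is at most $C_j\sqrt d$ with probability $1-o(1)$. The same bound is immediate for $j=0$. It follows that
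$$\|\sqrt\nu\,\mathcal LG\|_{C^2(\mathbb B_5)}\le C(p,T)$$
with probability $1-o(1)$. Choose $\sigma=\epsilon/(200\,C(p,T))$, and let $Y$ be as in Lemma 6.2. Then, with probability $1-o(1)$,
$$\|\mathcal LY-f_0\|_{C^2(\mathbb B_5)}\le\epsilon/100 .\tag{15}$$
Let $\mathcal G$ be the event that (13), (14) and (15) all hold.

**Step 3: a convex function on the whole space.** Put
$$h(x)=(\mathcal LY)(x)+\frac\epsilon{100}\|x\|^2.$$
On $\mathcal G$, the function $h$ is convex on $\mathbb B_5$ and satisfies $\|h-f_0\|_{C^2(\mathbb B_5)}\le1$. Also $|h-f_0|\le\epsilon/10$ on $\mathbb B_3$.

Fix a smooth radial cutoff $0\le\chi\le1$ that equals one on $\mathbb B_4$ and vanishes outside $\mathbb B_5$. Fix a smooth function $w$ with $0\le w''\le1$, such that $w=0$ on $[0,3]$, $w''=1$ on $[3.5,5]$ and $w''=0$ on $[6,\infty)$. Then $\omega(x)=w(\|x\|)$ is convex, has bounded gradient and Hessian, and satisfies $\nabla^2\omega\succeq I/10$ for $4\le\|x\|\le5$. Define
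$$f=\chi h+C_0\,\omega .$$

On $\mathcal G$, the Hessian of $\chi h$ is positive semidefinite outside the shell $4\le\|x\|\le5$. On the shell, it equals the positive semidefinite matrix $\chi\nabla^2h$ plus terms bounded by an absolute constant. Thus $f$ is convex when the absolute constant $C_0$ is large enough.

To check Hölder smoothness, write
$$\nabla f=\chi\nabla f_0+\Big[f_0\nabla\chi+\nabla\big(\chi(h-f_0)\big)+C_0\nabla\omega\Big].$$
The bracket is bounded and Lipschitz with absolute constants, so it is $p$-Hölder with an absolute constant. The same holds for $\chi\nabla f_0$, because $\nabla f_0$ is $p$-Hölder and is bounded on $\mathbb B_5$. Hence $f$ is $(L_0,p)$-Hölder smooth for an absolute constant $L_0$.

**Step 4: locating approximate minimizers.** Work on $\mathcal G$, and note that $f=h$ on $\mathbb B_3$. By (13), $f(x^\circ)\le1.2\,\epsilon$. If $x\in\mathbb B_3$ and $Q(x)\ge3S^{-2}$, then
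$$f(x)\ge(\sqrt3-0.1)\,\epsilon>1.6\,\epsilon .$$
This applies whenever $\|x\|=3$, because there $Q(x)\ge S^{-2}\|x-x^\circ\|^2\ge4S^{-2}$. By convexity, $f>1.6\,\epsilon$ outside $\mathbb B_3$ as well. In particular, $f\in\mathcal F_{d,p}(L_0,3)$.

If $f(x)-f^*\le\epsilon/3$, then $f(x)<1.6\,\epsilon$, so $\|x\|\le3$ and $Q(x)\le3S^{-2}$. Inequality (14) then gives $\|x\|^2\ge1/40$. Thus $(W,x)$ belongs to
$$\mathcal E=\big\{(W,x):\ \tfrac1{40}\le\|x\|^2\le9,\ \ Q(x)\le3S^{-2}\big\}.$$

**Step 5: conclusion.** Fix the algorithm's seed. The function $f$ depends affinely on $Y$, so every linear measurement of $f$ is determined by one linear measurement of $Y$. Let $\tilde x$ be the simulated output given by Lemma 6.2. Replace it by zero if its norm exceeds three; this does not affect membership in $\mathcal E$.

Since $z>2$, on $\mathcal E$ the right side of the inequality in Lemma 6.1 is at most
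$$\frac{126T}S+3\Big(\frac{126T}S\Big)^2+o(1)<0.014+o(1),$$
while the left side is at least $0.025$. Hence $\Pr[(W,\tilde x)\in\mathcal E]=O(d^{-n})$ for every $n$. Lemma 6.2 gives $\Pr[(W,\hat x)\in\mathcal E]=o(1)$, uniformly in the seed.

Since $\Pr[\mathcal G]=1-o(1)$, Step 4 implies
$$\Pr\big[f(\hat x)-f^*\le\epsilon/3\ \big|\ \mathcal G\big]=o(1),$$
where the probability is over both $f$ and the seed. For $d\ge d_0(p,T)$, this is below $1/10$. By averaging, there is a fixed $f\in\mathcal F_{d,p}(L_0,3)$ on which the algorithm has error greater than $\epsilon/3$ with probability at least $9/10$. Finally, $\epsilon\ge10^{-8}\,T^{-(1+p)}$, which proves the theorem. ∎
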